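\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[The affine ensemble: Poisson domination and holes]{The affine ensemble: sharp Poisson domination and hole probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the affine ensemble, the determinantal point process on the hyperbolic half-plane attached to an admissible wavelet, can be realized as a subset of a homogeneous Poisson process. The least possible intensity is an explicit logarithmic integral, which may be infinite. It is also the exponential rate, per unit area, of the probability that a large disc is empty. The same holds for every Hermitian determinantal kernel invariant under the $ax+b$ group. The threshold is finite for all hyperbolic Landau levels. For the zeros of the Peres--Vir\'ag Gaussian power series it equals $\pi^2/6$ times their intensity. We also show that, for every admissible wavelet, the hole probability $e^{-H(A)}$ of a disc of area $A$ satisfies $\int_1^\infty H(A)A^{-3}dA<\infty$. This condition is sharp, and every order $H(A)\asymp A^\beta$ with $1\le\beta<2$ occurs.
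\end{abstract}

\maketitle

\section{Introduction}

The points of a determinantal point process (DPP) repel each other, and one may ask whether they can be obtained by discarding some of the points of a Poisson process. If so, the Poisson process is said to \emph{dominate} the DPP, and it bounds the probability of every increasing event. In Euclidean space, no homogeneous Poisson process dominates the sine process, the Ginibre ensemble or any other Weyl--Heisenberg ensemble \cite{APRT}. The reason is that in these models large holes are much less likely than in a Poisson process (see Remark \ref{euclid}).

We show that the hyperbolic plane behaves differently, and we find the exact threshold. The setting is the \emph{affine ensemble} $\X_\psi$ of Abreu, Balazs and Jak\v{s}i\'c \cite{ABJ}. This is the DPP on the upper half-plane $\C^+$ whose kernel is the projection onto the range of the wavelet transform with an admissible wavelet $\psi\in H^2(\C^+)$. Let $C_\psi$ be the admissibility constant and put
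\begin{equation}\label{hpsi}
F_\psi(\xi)=\frac{2\pi}{C_\psi}\int_0^\xi|\widehat\psi(t)|^2\frac{dt}{t},
\qquad
h_\psi=\frac1{2\pi}\int_0^\infty\log\frac1{F_\psi(\xi)}\,d\xi\in(0,\infty].
\end{equation}
Our main result, Theorem \ref{main}, says that \emph{$\X_\psi$ can be realized inside a Poisson process of hyperbolic intensity $\lambda$ if and only if $\lambda\ge h_\psi$}. Moreover, if $e^{-H_\psi(A)}$ is the probability that a hyperbolic disc of area $A$ contains no point, then
\begin{equation}\label{arealaw}
\lim_{A\to\infty}\frac{H_\psi(A)}{A}=h_\psi .
\end{equation}
No smoothness or decay of $\psi$ is assumed. With a Fredholm determinant in place of $F_\psi$, the theorem holds for every Hermitian determinantal kernel invariant under the $ax+b$ group.

For the Laguerre wavelets, which give the eigenspaces of the Maass Laplacian, $h_\psi$ is finite. The simplest case concerns the power series $\sum_{n\ge0}a_n\zeta^n$ with independent standard complex Gaussian coefficients. Its zeros can be placed inside a Poisson process with $\pi^2/6$ times their intensity, and no smaller factor works.

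When $h_\psi=\infty$, the order of $H_\psi$ depends on the wavelet. Theorem \ref{ceiling} shows that every admissible $\psi$ satisfies
\begin{equation}\label{intcond}
\int_1^\infty\frac{H_\psi(A)}{A^3}\,dA<\infty .
\end{equation}
So the order $A^2$ of the Ginibre ensemble \cite[Chapter 7]{HKPV} is never reached. When $\widehat\psi$ has compact support in $(0,\infty)$, Theorem \ref{band} estimates $H_\psi$ from both sides in terms of the decay of $\psi$, and it locates a density at which the lower large deviations change speed. For instance, $H_\psi(A)\sim\frac1{2\pi}A\log A$ if $\widehat\psi=\one_{[1,2]}$. It follows that \eqref{intcond} is sharp (Corollary \ref{rates}). For the remaining wavelets with $h_\psi=\infty$ we prove only \eqref{arealaw} and Theorem \ref{ceiling}.

Earlier work on these ensembles and on related hyperbolic processes has concentrated on the number variance \cite{ABJ,DL,Lazag,BB}. The case of \eqref{arealaw} corresponding to the Gaussian power series is due to Peres and Vir\'ag \cite{PV}, who had an exact product formula at their disposal. Holes of other hyperbolic Gaussian zero sets are studied in \cite{BNPS}.

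The closest result on domination is the theorem of Lyons and Steif \cite{LS}. The stationary DPP on $\mathbb{Z}^d$ with symbol $f$ is dominated by Bernoulli percolation of parameter $q$ exactly when $q\ge1-\exp\int\log(1-f)$. For a nonzero projection this forces $q=1$. In the continuum, Georgii and Yoo \cite{GY} proved domination by a Poisson process whose intensity is the diagonal of $K(I-K)^{-1}$, which again gives nothing for projections.

We use the estimate behind the result of Georgii and Yoo. We also use the idea of uncovering the process in a fixed order, the worst case being an empty past. This idea appears in \cite{LS} and, as a sampling algorithm on finite sets, in \cite{LGD}. Our order goes from coarse to fine scales. The past is then a half-plane above a horizontal line, and it can be diagonalized by the Fourier transform. The resulting bound is sharp because, along most of its length, the boundary of a large hyperbolic disc looks like such a line.

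Section 2 fixes notation and recalls the facts we need. The three theorems are stated and proved in Section 3. Section 4 treats the Bergman and Maass--Landau cases. Three calculations with band-limited wavelets are placed in the Appendix.

\section{Background}

\subsection{The continuous analytic wavelet transform}

We write $z=x+is\in\C^+$ and $d\mu^+(z)=s^{-2}dx\,ds$. The Fourier transform is $\widehat f(\xi)=(2\pi)^{-1/2}\int f(t)e^{-it\xi}dt$, and $H^2(\C^+)$ consists of the $f\in L^2(\R)$ with $\widehat f=0$ on $(-\infty,0)$. Identify $z$ with the map $w\mapsto x+sw$. Then $\C^+$ becomes the $ax+b$ group, with left Haar measure $\mu^+$, and
\[
\pi(z)\psi(t)=s^{-1/2}\psi(s^{-1}(t-x))
\]
is a unitary representation on $L^2(\R)$. For $f,\psi\in L^2(\R)$ let
\begin{equation}\label{wavelet}
W_\psi f(z)=\langle f,\pi(z)\psi\rangle
=s^{1/2}\int_\R\widehat f(\xi)\overline{\widehat\psi(s\xi)}e^{ix\xi}d\xi .
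\end{equation}
Plancherel's theorem gives, for Borel sets $S\subset(0,\infty)$,
\begin{equation}\label{slab}
\int_{\R\times S}|W_\psi f|^2d\mu^+
=2\pi\int_\R|\widehat f(\xi)|^2\int_S|\widehat\psi(s\xi)|^2\frac{ds}s\,d\xi .
\end{equation}
We call $\psi\in H^2(\C^+)$ \emph{admissible} if $\|\psi\|_2=1$ and
$C_\psi=2\pi\int_0^\infty|\widehat\psi(t)|^2t^{-1}dt$ is finite. In that case $C_\psi^{-1/2}W_\psi$ is an isometry of $H^2(\C^+)$ into $L^2(\C^+,\mu^+)$, and the projection onto its range has kernel
\[
k_\psi(z,w)=C_\psi^{-1}\langle\pi(w)\psi,\pi(z)\psi\rangle .
\]
We shall also use the fact that a nonzero function $u$ in $H^2(\C^+)$ or $H^\infty(\C^+)$ satisfies (see \cite{Koosis})
\begin{equation}\label{logint}
\int_\R\frac{\big|\log|u(t)|\big|}{1+t^2}\,dt<\infty .
\end{equation}

\subsection{Hyperbolic geometry}

The hyperbolic area of a set is $|\Omega|_h=\mu^+(\Omega)$. A subset of $\C^+$ is called \emph{bounded} if it is relatively compact. The hyperbolic disc with center $i$ and radius $r$ has area $A=2\pi(\cosh r-1)$ and equals
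\begin{equation}\label{disc}
\Omega_A=\{x+is:\ 1+x^2+s^2<Ns\},\qquad N=2\cosh r=2+A/\pi .
\end{equation}
The letter $N$ keeps this meaning throughout. Since $N/s-1/s^2\le N^2/4$,
\begin{equation}\label{cone}
\Omega_A\subset\{x+is:\ |x|<Ns/2\}.
\end{equation}

\subsection{Determinantal point processes}

The following facts can be found in \cite{HKPV,ST,GY}. A locally trace class operator $0\le K\le I$ on $L^2(\C^+,\mu^+)$ defines a simple point process $\X_K$ with correlation functions $\det[K(z_i,z_j)]$. For $0<p<1$, the process $\X_{pK}$ is obtained by keeping each point of $\X_K$ independently with probability $p$.

We write $M_B$ for the compression of an operator $M$ to $L^2(B)$. If $B$ is bounded, the number $\X_K(B)$ of points in $B$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K_B$. In particular,
\begin{equation}\label{hole}
H_K(B):=-\log\PP(\X_K(B)=0)=-\log\det(I-K_B)=\sum_{n\ge1}\frac{\tr\big((K_B)^n\big)}{n}.
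\end{equation}
Fischer's determinant inequality gives
\begin{equation}\label{super}
H_K(B\cup B')\ge H_K(B)+H_K(B')\qquad\text{for disjoint }B,B'.
\end{equation}
If $\|K\|<1$, put $J^V=K_V(I-K_V)^{-1}$ for any Borel set $V$. For bounded $B$, the Janossy densities of $\X_K\cap B$ are then
\[
j_B(z_1,\dots,z_n)=\det(I-K_B)\det[J^B(z_i,z_j)] .
\]
The next estimate is essentially contained in \cite{GY}.

\begin{lemma}\label{pap}
Let $\|K\|<1$ and $R\subset B\subset V$, with $B$ bounded. If the event $\mathcal E$ is determined by $\X_K\cap(B\setminus R)$, then
\[
\PP\big(\mathcal E\cap\{\X_K(R)\ge1\}\big)\le\PP(\mathcal E)\,\tr\,(J^V)_R .
\]
\end{lemma}

\begin{proof}
By Fischer's inequality, $j_B(z_1,\dots,z_n,z)\le j_B(z_1,\dots,z_n)J^B(z,z)$. Adding a point of $R$ does not affect $\mathcal E$. Hence, with all integrals taken with respect to $\mu^+$,
\[
\mathbb E[\one_{\mathcal E}\X_K(R)]
=\sum_{n\ge0}\frac1{n!}\int_{B^n}\int_R\one_{\mathcal E}(z_1,\dots,z_n)\,j_B(z_1,\dots,z_n,z)
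\le\PP(\mathcal E)\tr\,(J^B)_R .
\]
For positive invertible $M$ one has $\langle M^{-1}f,f\rangle=\sup_g(2\operatorname{Re}\langle f,g\rangle-\langle Mg,g\rangle)$, so $(M_B)^{-1}\le(M^{-1})_B$. Taking $M=I-K_V$ gives $J^B\le(J^V)_B$.
\end{proof}

\section{The affine ensemble and the Poisson process}

\subsection{Invariant kernels}

\begin{definition}
An \textbf{invariant kernel} is a nonzero locally trace class operator $0\le K\le I$ on $L^2(\C^+,\mu^+)$ that commutes with the left translations of the $ax+b$ group. The \textbf{affine ensemble} $\X_\psi$ of an admissible $\psi$ is the DPP with invariant kernel $k_\psi$.
\end{definition}

The intensity of $\X_\psi$ is $1/C_\psi$. In \cite{ABJ} the kernel is rescaled to have diagonal $1$. We keep the projection, which defines a process for every admissible $\psi$. The rescaled kernel is a contraction when $C_\psi\le1$, and Theorem \ref{main} then applies to it as well.

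Every invariant kernel has the form
\begin{equation}\label{multi}
K(z,w)=\sum_j\langle\pi(w)\psi_j,\pi(z)\psi_j\rangle,\qquad
\psi_j\in L^2(\R),\quad\sum_j\|\psi_j\|_2^2<\infty .
\end{equation}
To see this, let $\ell$ be the left regular representation. Since $\one_BK^{1/2}$ is Hilbert--Schmidt for bounded $B$, we can write $K^{1/2}G(z)=\langle G,q_z\rangle$. By invariance, $\ell(z)^{-1}q_z$ is almost everywhere equal to a fixed vector $q_*$. Thus $K(z,w)=\langle\ell(w)q_*,\ell(z)q_*\rangle$. Finally, $\ell$ is a countable multiple of $\pi$. Indeed, let $(e_j)$ be an orthonormal basis of $L^2((0,\infty),dt/t)$ consisting of compactly supported functions, and let $\widehat{\varphi_j}(\xi)=(2\pi)^{-1/2}e_j(|\xi|)$. By \eqref{wavelet}, the map $(f_j)\mapsto\sum_jW_{\varphi_j}f_j$ is a unitary intertwiner.

Now take the Fourier transform in $x$ and multiply by $s^{-1/2}$. This identifies $L^2(\C^+,\mu^+)$ with the space of square integrable functions of $\xi\in\R$ with values in $L^2((0,\infty),ds/s)$. By \eqref{multi}, $K$ acts on the fiber over $\xi$ as the operator $\kappa_\xi$ with kernel
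\[
\kappa_\xi(s,s')=2\pi\sum_j\overline{\widehat{\psi_j}(s\xi)}\,\widehat{\psi_j}(s'\xi).
\]
Fibers over points of the same sign are conjugate by a dilation, so $0\le\kappa_\xi\le I$ for all $\xi\ne0$. The diagonal is $\kappa_\xi(s,s)=q(s\xi)$, where
\[
q=2\pi\sum_j|\widehat{\psi_j}|^2\in L^1(\R).
\]
Hence $(\kappa_\xi)_{[1,\infty)}$ is trace class, and we may define
\begin{equation}\label{hK}
F_K(\xi)=\det\big(I-(\kappa_\xi)_{[1,\infty)}\big),\qquad
h_K=\frac1{2\pi}\int_\R\log\frac1{F_K(\xi)}\,d\xi\in(0,\infty].
\end{equation}
By dilation, $\det(I-(\kappa_\xi)_{[a,\infty)})=F_K(a\xi)$.

For $K=pk_\psi$ with $0<p\le1$, the fibers have rank one for $\xi>0$ and vanish for $\xi<0$. Therefore
\begin{equation}\label{thin}
F_{pk_\psi}(\xi)=1-p+pF_\psi(\xi)\quad(\xi>0),\qquad F_{pk_\psi}(\xi)=1\quad(\xi<0),
\end{equation}
and $h_{k_\psi}$ is the number $h_\psi$ in \eqref{hpsi}.

We need one more formula. If a bounded operator $M\ge0$ acts fiberwise, with fibers $M_\xi$, then
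\begin{equation}\label{trace}
\tr M_{[0,b)\times S}=\frac b{2\pi}\int_\R\tr\,(M_\xi)_S\,d\xi .
\end{equation}
This follows by computing the Hilbert--Schmidt norm of $\one_{[0,b)\times S}M^{1/2}$ with Plancherel's theorem.

\subsection{The Poisson threshold}

Let $\Pi_\lambda$ denote the Poisson process on $\C^+$ with intensity measure $\lambda\mu^+$.

\begin{theorem}\label{main}
Let $K$ be an invariant kernel and let $0<\lambda<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a coupling in which $\X_K\subset\Pi_\lambda$ almost surely.
\item[(b)] $\PP(\X_K(\Omega)=0)\ge e^{-\lambda|\Omega|_h}$ for every bounded Borel set $\Omega$.
\item[(c)] $\lambda\ge h_K$.
\end{enumerate}
When they hold, the joint law in \emph{(a)} can be chosen invariant under the $ax+b$ group. Whether or not $h_K$ is finite,
\begin{equation}\label{limit}
\lim_{A\to\infty}\frac{H_K(\Omega_A)}A=h_K .
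\end{equation}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Steps 1 and 2 show that (c) implies (a). Steps 3 and 4 show that $\liminf H_K(\Omega_A)/A\ge h_K$, so that (b) implies (c). If $h_K<\infty$, the upper bound in \eqref{limit} is (b) with $\lambda=h_K$.

\emph{Step 1: a thin rectangle at the edge of a half-plane.} Suppose that $\|K\|\le p<1$ and $h_K<\infty$. Let $V=\R\times[1,\infty)$ and $R=[0,b)\times[1,a)$, so that $|R|_h=b(1-1/a)$. We claim that
\begin{equation}\label{edge}
\limsup_{a\downarrow1}\frac{\tr\,(J^V)_R}{|R|_h}\le h_K .
\end{equation}
By \eqref{trace}, the quotient does not depend on $b$.

Put $M_\xi=(\kappa_\xi)_{[1,\infty)}$, and let $G_\xi\ge0$ be the compression of $M_\xi(I-M_\xi)^{-1}$ to $[1,a)$. By \eqref{trace},
\[
\tr\,(J^V)_R=\frac b{2\pi}\int_\R\tr G_\xi\,d\xi .
\]
The operator $I+G_\xi$ is the compression of $(I-M_\xi)^{-1}$ to $[1,a)$. It is therefore the inverse of the Schur complement of the block $[a,\infty)$ in $I-M_\xi$. Taking determinants,
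\begin{equation}\label{schur}
1+\tr G_\xi\le\det(I+G_\xi)=\frac{F_K(a\xi)}{F_K(\xi)} .
\end{equation}
Since $M_\xi(I-M_\xi)^{-1}\le M_\xi/(1-p)$, we also have
\[
\tr G_\xi\le\frac{\log a}{1-p}\,q_a(\xi),\qquad
q_a(\xi)=\frac1{\log a}\int_1^aq(s\xi)\frac{ds}s .
\]
As $a\downarrow1$, $q_a\to q$ in $L^1(\R)$. Fix $\varepsilon>0$. The measure of the set $E_a=\{\xi:\tr G_\xi>\varepsilon\}$ tends to $0$, and hence $\int_{E_a}\tr G_\xi\,d\xi=o(\log a)$. Outside $E_a$ we have $\tr G_\xi\le(1+\varepsilon)\log(1+\tr G_\xi)$. So \eqref{schur} gives
\begin{align*}
\frac1{2\pi}\int_\R\tr G_\xi\,d\xi
&\le\frac{1+\varepsilon}{2\pi}\int_\R\log\frac{F_K(a\xi)}{F_K(\xi)}\,d\xi+o(\log a)\\
&=(1+\varepsilon)h_K\Big(1-\frac1a\Big)+o(\log a).
\end{align*}
This proves \eqref{edge}.

\emph{Step 2: the coupling.} Let $K$ be any invariant kernel with $h_K\le\lambda$. Fix $n\ge2$ and let $\X_n$ be the process with kernel $K_n=(1-1/n)K$. Since $F_{K_n}\ge F_K$, we have $h_{K_n}\le\lambda$. Apply Step 1 to $K_n$ with $b=a-1$. Since $|R|_h\to0$, there is an $a\in(1,1+1/n)$ for which
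\begin{equation}\label{tile}
\tr\,(J^V)_R\le1-e^{-(\lambda+1/n)|R|_h},
\end{equation}
where $J^V$ is now formed from $K_n$.

The rectangles $a^j(R+kb)$, $j,k\in\mathbb Z$, tile $\C^+$ and have hyperbolic diameter $O(1/n)$. List the finitely many tiles that meet $\Omega_n$ as $R_1,\dots,R_m$, in such a way that $j$ does not increase along the list. If $R_l$ has level $j$, then $R_1\cup\dots\cup R_l\subset a^jV$.

Let $Y_l$ be the indicator of the event $\{\X_n(R_l)\ge1\}$. Apply Lemma \ref{pap} to the three sets $R_l\subset R_1\cup\dots\cup R_l\subset a^jV$. By invariance and \eqref{tile},
\[
\PP(Y_l=1\mid Y_1,\dots,Y_{l-1})\le\PP\big(\Pi_{\lambda+1/n}(R_l)\ge1\big).
\]
The corresponding indicators $Y_l'$ of the Poisson process are independent. We can thus generate $Y_l$ and $Y_l'$ successively, from one new uniform variable for each $l$, so that $Y_l\le Y_l'$. We then sample each process conditionally on its indicators. In the resulting coupling, every point of $\X_n\cap\Omega_n$ lies within distance $O(1/n)$ of a point of $\Pi_{\lambda+1/n}$.

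As $n\to\infty$, the marginals converge in law to $\X_K$ and $\Pi_\lambda$, in the vague topology of counting measures. So the couplings converge along a subsequence, and by Skorokhod's theorem we may assume almost sure convergence. Every point of $\X_K$ is then a limit of points of $\X_n$, hence also of points of $\Pi_{\lambda+1/n}$. It therefore belongs to $\Pi_\lambda$. This proves (a).

The laws of the couplings in (a) form a nonempty compact convex set on which the $ax+b$ group acts by continuous affine maps. Apply the Markov--Kakutani theorem first to the horizontal translations, and then to the dilations acting on the set of translation invariant laws. This gives an invariant coupling.

\emph{Step 3: long rectangles.} We use the standard proof of Szeg\H{o}'s limit theorem by moments. Let $K$ be any invariant kernel and fix $a>1$. Put $M=K_{\R\times[1,a)}$ and $Q_L=[0,L)\times[1,a)$, and let $P$ be multiplication by $\one_{Q_L}$. Set
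\[
\gamma(u)=\int_1^a\int_1^a|K(u+is,is')|^2\frac{ds\,ds'}{(ss')^2}.
\]
Then $L\int_\R\gamma=\|PM\|_{HS}^2\le\tr(PMP)<\infty$. By dominated convergence,
\[
\|PM(I-P)\|_{HS}^2=\int_\R\min(|u|,L)\gamma(u)\,du=o(L).
\]
Insert $I=P+(I-P)$ between the factors $M$ in $PM^nP$. Every term other than $(PMP)^n$ contains both $PM(I-P)$ and $(I-P)MP$, so its trace is $o(L)$. By \eqref{trace},
\[
\lim_{L\to\infty}\frac{\tr\big((PMP)^n\big)}L
=\frac1{2\pi}\int_\R\tr\big(((\kappa_\xi)_{[1,a)})^n\big)\,d\xi .
\]
Now \eqref{hole} and Fatou's lemma give
\[
\liminf_{L\to\infty}\frac{H_K(Q_L)}L\ge-\frac1{2\pi}\int_\R\log\det\big(I-(\kappa_\xi)_{[1,a)}\big)\,d\xi .
\]
As $a\to\infty$, the determinant tends to $F_K(\xi)$. A second use of Fatou's lemma yields
\begin{equation}\label{rect}
\sup_{a>1,\ L>0}\frac{H_K([0,L)\times[1,a))}L\ge h_K .
\end{equation}

\emph{Step 4: discs.} Fix $a$ and $L$. Take finitely many disjoint bounded intervals $I_j=[x_j,x_j')$ and numbers $c_j>\sup_{x\in I_j}(1+x^2)$. By \eqref{disc}, the rectangle $I_j\times[c_j/N,ac_j/N)$ lies in $\Omega_A$ once $A$ is large. It contains $\lfloor N|I_j|/(Lc_j)\rfloor$ disjoint images of $Q_L$ under the group. By \eqref{super} and invariance,
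\[
\liminf_{A\to\infty}\frac{H_K(\Omega_A)}A\ge\frac{H_K(Q_L)}L\cdot\frac1\pi\sum_j\frac{|I_j|}{c_j}.
\]
The sum can be made arbitrarily close to $\int_\R(1+x^2)^{-1}dx=\pi$. In view of \eqref{rect}, the proof is complete.
\end{proof}

We have $\int_0^\infty(1-F_\psi)\,d\xi=2\pi/C_\psi$, so the integral in \eqref{hpsi} always converges at infinity. Thus $\X_\psi$ is dominated by some $\Pi_\lambda$ if and only if
\begin{equation}\label{crit}
\int_0^1\log\frac1{F_\psi(\xi)}\,d\xi<\infty .
\end{equation}
For example, if $\widehat\psi(t)$ is a multiple of $\exp(-t-t^{-\nu})$ with $\nu>0$, this happens exactly when $\nu<1$.

\begin{remark}\label{euclid}
\normalfont
Consider a projection kernel on $\R^d$ with $|K(x,y)|$ depending only on $x-y$, and with intensity $\rho>0$. For large balls $B$ one has $\tr(K_B-K_B^2)=o(|B|)$. Since $0\le t-t^n\le(n-1)(t-t^2)$ on $[0,1]$, it follows that $\tr(K_B^n)\sim\rho|B|$ for each $n$. By \eqref{hole}, $H_K(B)/|B|\to\infty$. So no homogeneous Poisson process dominates such a DPP.
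\end{remark}

\subsection{Hole estimates beyond the area law}

From now on $K=k_\psi$ and $H_\psi(A)=H_{k_\psi}(\Omega_A)$. The nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $(k_\psi)_{\Omega_A}$ are those of the concentration operator $T_A$ on $L^2(\R)$, defined by
\[
\langle T_Af,f\rangle=C_\psi^{-1}\int_{\Omega_A}|W_\psi f|^2d\mu^+ .
\]
Their sum is $A/C_\psi$, and
\begin{equation}\label{top}
1-\lambda_1=\inf\Big\{C_\psi^{-1}\int_{\C^+\setminus\Omega_A}|W_\psi f|^2d\mu^+:\ f\in H^2(\C^+),\ \|f\|_2=1\Big\}.
\end{equation}
The inequality $-(1-t)\log(1-t)\le t$ shows that, for $0<\eta\le1$,
\begin{equation}\label{bulk}
\sum_{\lambda_j\le1-\eta}\log\frac1{1-\lambda_j}\le\frac A{C_\psi}\Big(1+\log\frac1\eta\Big).
\end{equation}

\begin{theorem}\label{ceiling}
Let $\psi$ be admissible and let $\chi(b)=\int_0^\infty e^{ib\xi}dF_\psi(\xi)$. Then
\[
H_\psi(A)\le\frac A{C_\psi}\Big(1+\log\frac4{|\chi(b)|^2}\Big)\qquad\text{for every }b\ge2+A/\pi .
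\]
Consequently $\int_1^\infty H_\psi(A)A^{-3}dA<\infty$, and $H_\psi(A)=o(A^2)$.
\end{theorem}

\begin{proof}
The shear $z=x+is\mapsto z'=x+bs+is$ preserves $\mu^+$. For a unit vector $f\in H^2(\C^+)$, formula \eqref{wavelet} and Plancherel's theorem give
\[
\int_{\C^+}W_\psi f(z')\overline{W_\psi f(z)}\,d\mu^+(z)=C_\psi\chi(b).
\]
If $b\ge N$, then by \eqref{cone} at least one of $z$ and $z'$ lies outside $\Omega_A$. Split the integral accordingly and apply the Cauchy--Schwarz inequality:
\[
|\chi(b)|\le2\Big(C_\psi^{-1}\int_{\C^+\setminus\Omega_A}|W_\psi f|^2d\mu^+\Big)^{1/2}.
\]
By \eqref{top}, $1-\lambda_1\ge|\chi(b)|^2/4$. The first assertion now follows from \eqref{bulk}.

The function $\chi$ belongs to $H^\infty(\C^+)$, is continuous up to the boundary, and satisfies $\chi(0)=1$. Taking $b=2+A/\pi$ and using \eqref{logint}, we see that the integral converges. Since $H_\psi$ is nondecreasing,
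\[
\frac{H_\psi(A)}{2A^2}\le\int_A^\infty H_\psi(u)u^{-3}du\longrightarrow0 .\qedhere
\]
\end{proof}

We turn to wavelets such that
\begin{equation}\label{bl}
\|\psi\|_2=1,\qquad\supp\widehat\psi\subset[\xi_0,\xi_1],\qquad\xi_0=\min\supp\widehat\psi>0 .
\end{equation}
They are admissible, and $h_\psi=\infty$ because $F_\psi$ vanishes on $(0,\xi_0]$. We measure their decay by
\[
\omega(L)=-\log\int_{|t|>L}|\psi(t)|^2dt .
\]
This function is nondecreasing and tends to infinity. By Jensen's inequality and \eqref{logint}, for $L\ge1$,
\begin{equation}\label{small}
\omega(L)\le-\log\Big(\frac1L\int_L^{2L}|\psi|^2\Big)\le\frac2L\int_L^{2L}\big|\log|\psi|\big|=o(L).
\end{equation}
Put $d_0=\xi_0/(2\pi)$. This is strictly smaller than the intensity $1/C_\psi$.

\begin{theorem}\label{band}
Let $\psi$ satisfy \eqref{bl}, and put $H_{\psi,d}(A)=-\log\PP(\X_\psi(\Omega_A)\le dA)$, so that $H_{\psi,0}=H_\psi$.
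\begin{enumerate}
\item[(i)] Let $0\le d<d_0$ and $\varepsilon>0$. There is a $\delta>0$, depending only on $\xi_0,\xi_1,\varepsilon$, such that for all large $A$,
\[
(d_0-d-\varepsilon)\,A\,\omega(\delta A)\le H_{\psi,d}(A)\le(d_0-d+\varepsilon)\,A\,\omega(A/\delta).
\]
In particular, $H_{\psi,d}(A)\sim(d_0-d)A\,\omega(A)$ if $\omega(2L)\sim\omega(L)$.
\item[(ii)] If $d_0<d<1/C_\psi$, then $H_{\psi,d}(A)\asymp A$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For $0<\eta<1/2$, let $n_\eta$ be the number of eigenvalues $\lambda_j>1-\eta$. Each of them satisfies $1-(1-\eta)\lambda_j\le2\eta$. Apply Theorem \ref{main} to the kernel $(1-\eta)k_\psi$ and use \eqref{thin}:
\[
n_\eta\log\frac1{2\eta}\le-\log\det(I-(1-\eta)T_A)
\le\frac A{2\pi}\int_0^{\xi_1}\log\frac1{\eta+(1-\eta)F_\psi(\xi)}\,d\xi .
\]
The integrand, divided by $\log(1/\eta)$, is at most $1$ and tends to $\one_{(0,\xi_0]}$ as $\eta\to0$. So, given $\varepsilon>0$, we can fix $\eta$ such that $n_\eta\le(d_0+\varepsilon/2)A$ for all $A$.

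Let $m=\lfloor dA\rfloor$. The representation by Bernoulli variables gives
\[
\PP(\X_\psi(\Omega_A)\le m)\ge\prod_{j>m}(1-\lambda_j).
\]
By \eqref{bulk},
\[
H_{\psi,d}(A)\le\max(n_\eta-m,0)\log\frac1{1-\lambda_1}+O(A).
\]
If $d>d_0$ and $\varepsilon$ is small, then $n_\eta\le m$, and we get the upper bound in (ii). If $d<d_0$, we use Proposition \ref{gap} of the Appendix, which gives $\log\frac1{1-\lambda_1}\le\omega(c_*A)+O(1)$ with $c_*=c_*(\xi_0,\xi_1)$. Since $\omega\to\infty$, the upper bound in (i) follows for any $\delta\le1/c_*$.

\emph{Lower bounds.} For $0<\eta<1$, Markov's inequality gives
\begin{equation}\label{markov}
H_{\psi,d}(A)\ge-\log\det(I-(1-\eta)T_A)-dA\log\frac1\eta .
\end{equation}
The first term on the right is at least $(1-\eta)A/C_\psi$. Taking $\eta$ close to $1$ completes the proof of (ii).

For (i) we may assume $\varepsilon<d_0-d$. We use Berezin's coherent state inequality \cite{Berezin} with the unit vectors
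\begin{equation}\label{gauss}
g_{y,v}(t)=(N/\pi)^{1/4}e^{-N(t-y)^2/2}e^{ivNt},\qquad(y,v)\in\R^2 .
\end{equation}
They resolve the identity of $L^2(\R)$ with respect to the measure $\frac N{2\pi}dy\,dv$. The function $\phi(t)=-\log(1-(1-\eta)t)$ is convex and nonnegative on $[0,1]$. By Jensen's inequality,
\begin{equation}\label{berezin}
-\log\det(I-(1-\eta)T_A)=\tr\phi(T_A)
\ge\frac N{2\pi}\int_{\R^2}\phi\big(\langle T_Ag_{y,v},g_{y,v}\rangle\big)\,dy\,dv .
\end{equation}
The region
\[
\mathcal U=\{(y,v):\ 0<v<\xi_0/(1+y^2)\}
\]
has area $\pi\xi_0=2\pi^2d_0$. Choose a compact set $\mathcal K\subset\mathcal U$ of area at least $2\pi^2(d_0-\varepsilon/2)$. Proposition \ref{packets} of the Appendix provides $\delta=\delta(\mathcal K,\xi_0,\xi_1)>0$ such that
\[
1-\langle T_Ag_{y,v},g_{y,v}\rangle\le Ce^{-\omega(\delta A)}\qquad\text{on }\mathcal K .
\]
This remains true when $\delta$ is decreased, so we may assume $\delta\le1/c_*$. Take $\eta=e^{-\omega(\delta A)}$. On $\mathcal K$, the integrand in \eqref{berezin} is then at least $\omega(\delta A)-\log(1+C)$. Since $N\ge A/\pi$, inequality \eqref{markov} becomes
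\[
H_{\psi,d}(A)\ge(d_0-d-\varepsilon/2)A\,\omega(\delta A)-O(A).
\]
This proves (i), because $\omega\to\infty$.
\end{proof}

For the Shannon wavelet $\widehat\psi=\one_{[1,2]}$ we have $|\psi(t)|^2=2\sin^2(t/2)/(\pi t^2)$. Hence $\omega(L)=\log L+O(1)$, and
\[
H_\psi(A)\sim\frac1{2\pi}A\log A .
\]
Varying the decay of $\psi$ shows that the integral condition in Theorem \ref{ceiling} cannot be improved.

\begin{corollary}\label{rates}
\emph{(i)} Let $\Phi\ge0$ be nondecreasing on $[1,\infty)$. There is an admissible $\psi$ with $H_\psi(A)\ge\Phi(A)$ for all large $A$ if and only if $\int_1^\infty\Phi(A)A^{-3}dA<\infty$.

\emph{(ii)} Let $w>0$ be continuous and nondecreasing on $[0,\infty)$, with $w(2t)=O(w(t))$. There is an admissible $\psi$ with $H_\psi(A)\asymp Aw(A)$ as $A\to\infty$ if and only if $\int_1^\infty w(t)t^{-2}dt<\infty$.

In particular, the orders $A^\beta$ with $1\le\beta<2$ and $A^2/\log^2A$ occur, while $A^2/\log A$ does not.
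\end{corollary}

\begin{proof}
Both conditions are necessary by Theorem \ref{ceiling}. In (ii), if $w$ is bounded, take any $\psi$ satisfying \eqref{crit} and apply Theorem \ref{main}. If $w$ is unbounded, take the wavelet of Proposition \ref{construct} and apply Theorem \ref{band} with $d=0$.

For (i), let $\delta$ be given by Theorem \ref{band} for $\xi_0=1$, $\xi_1=2$ and $\varepsilon=1/(4\pi)$. Put
\[
w(t)=\sqrt t+8\pi\int_1^{\max(1,4t/\delta)}\Phi(u)u^{-2}du .
\]
By Fubini's theorem, $\int_1^\infty w(t)t^{-2}dt<\infty$. The wavelet of Proposition \ref{construct} then satisfies, for large $A$,
\[
H_\psi(A)\ge\frac A{4\pi}\,\omega(\delta A)\ge\frac A{4\pi}\,w(\delta A/2)\ge2A\int_A^{2A}\Phi(u)u^{-2}du\ge\Phi(A).\qedhere
\]
\end{proof}

\section{The Maass--Landau levels processes}

\subsection{Bergman spaces}

Let $\widehat\psi(t)$ be a multiple of $t^{\alpha/2}e^{-t}$, with $\alpha>0$. Then $k_\psi$ is a weighted Bergman kernel, $C_\psi=4\pi/\alpha$, and
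\[
F_\psi(\xi)=\frac1{\Gamma(\alpha)}\int_0^{2\xi}u^{\alpha-1}e^{-u}du .
\]
For $\alpha=1$ the process is the DPP of the unweighted Bergman kernel of $\C^+$. Its intensity is $1/(4\pi)$, and
\[
h_\psi=-\frac1{2\pi}\int_0^\infty\log(1-e^{-2\xi})\,d\xi=\frac\pi{24}=\frac{\pi^2}6\cdot\frac1{4\pi}.
\]
Peres and Vir\'ag \cite{PV} proved that the zeros of the Gaussian power series form the Bergman DPP of the unit disc. The Cayley transform therefore turns Theorem \ref{main} into the following statement.

\begin{corollary}
Let $Z$ be the zero set in the unit disc of $\sum_{n\ge0}a_n\zeta^n$, where the $a_n$ are independent standard complex Gaussian variables. Its intensity with respect to Lebesgue measure is $\rho(\zeta)=\pi^{-1}(1-|\zeta|^2)^{-2}$. The set $Z$ can be realized as a subset of a Poisson process of intensity $c\rho$ if and only if $c\ge\pi^2/6$.
\end{corollary}

The necessity of $c\ge\pi^2/6$ also follows from the hole asymptotics in \cite{PV}. The new part is the existence of the coupling.

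\subsection{Hyperbolic Maass--Landau levels}

Let $n\ge0$ be an integer with $n<B-1/2$, and put $\alpha=2(B-n)-1$. Let $\X_{B,n}$ be the DPP of the projection onto the $n$th eigenspace of the Maass Laplacian with magnetic field $B$. As shown in \cite{ABJ}, this is the affine ensemble for which $\widehat\psi(t)$ is a multiple of $t^{\alpha/2}e^{-t}L_n^\alpha(2t)$, and $C_\psi=4\pi/\alpha$. Thus $F_\psi$ equals
\[
F_{B,n}(\xi)=\frac{\alpha\,n!}{\Gamma(n+\alpha+1)}\int_0^{2\xi}u^{\alpha-1}e^{-u}L_n^\alpha(u)^2\,du .
\]
Since $L_n^\alpha(0)\neq0$, this function is comparable to $\xi^\alpha$ near $0$, and \eqref{crit} holds.

\begin{corollary}
For $0\le n<B-1/2$, the number $h_{B,n}=-\frac1{2\pi}\int_0^\infty\log F_{B,n}(\xi)\,d\xi$ is finite. The process $\X_{B,n}$ can be realized inside $\Pi_\lambda$ if and only if $\lambda\ge h_{B,n}$. Every bounded Borel set $\Omega$ satisfies
\[
\PP(\X_{B,n}(\Omega)=0)\ge e^{-h_{B,n}|\Omega|_h},
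\]
and $\PP(\X_{B,n}(\Omega_A)=0)=e^{-(h_{B,n}+o(1))A}$ as $A\to\infty$.
\end{corollary}

Both $\X_{B,n}$ and $\Pi_\lambda$ are invariant under $PSL(2,\R)$. We have shown only that their coupling can be made invariant under the $ax+b$ subgroup, and we do not know whether full invariance is possible.

\section{Appendix}

In the first two subsections $\psi$ satisfies \eqref{bl}. The constants $c,C>0$ may depend on $\psi$, but not on $A$.

\subsection{The largest eigenvalue}

\begin{proposition}\label{gap}
There is a $c_*>0$, depending only on $\xi_0$ and $\xi_1$, such that $1-\lambda_1\ge ce^{-\omega(c_*A)}$ for all large $A$.
\end{proposition}

\begin{proof}
For $\sigma\in\R$ define $u_\sigma$ by $\widehat{u_\sigma}(\xi)=\xi^{-1/2+i\sigma}\overline{\widehat\psi(\xi)}$. Its norm does not depend on $\sigma$. If $\widehat f\in C_c^\infty(0,\infty)$, the Mellin transform gives
\[
\widehat f(\xi)=(2\pi)^{-1/2}\int_\R g(\sigma)\xi^{-1/2+i\sigma}d\sigma,\qquad\|g\|_2=\|f\|_2 .
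\]
By \eqref{wavelet},
\[
W_\psi f(bs+is)=\int_\R g(\sigma)u_\sigma(b)s^{-i\sigma}d\sigma .
\]
In the coordinates $(b,s)$ we have $d\mu^+=db\,ds/s$. Plancherel's theorem in the variable $\log s$, together with \eqref{cone} and \eqref{top}, yields
\begin{equation}\label{mellin}
1-\lambda_1\ge\frac{2\pi}{C_\psi}\inf_{\sigma\in\R}\int_{|b|\ge N/2}|u_\sigma(b)|^2db .
\end{equation}

Suppose first that $|\sigma|\ge2\xi_1N$. Fix $\varphi\in C_c^\infty(\xi_0/2,2\xi_1)$ with $\|\varphi-\widehat{u_0}\|_2\le\|u_0\|_2/4$. For $|b|<N/2$ and $\xi\in\supp\varphi$, the phase $\sigma\log\xi+b\xi$ has first derivative of modulus at least $|\sigma|/(4\xi_1)$ and second derivative $O(|\sigma|)$. One integration by parts gives $\int\varphi(\xi)\xi^{i\sigma}e^{ib\xi}d\xi=O(1/N)$. Hence
\[
\|u_\sigma\one_{\{|b|<N/2\}}\|_2\le\|u_0\|_2/4+O(N^{-1/2}).
\]
For large $N$, the integral in \eqref{mellin} is therefore at least $\|u_0\|_2^2/2$.

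Now let $|\sigma|<2\xi_1N$ and $n=\lceil N\rceil$. We use a cutoff of Ehrenpreis type (see \cite[Chapter 1]{Hormander}). Let $\vartheta$ be the convolution of $\one_{[3\xi_0/4,\,\xi_1+\xi_0/4]}$ with $n$ copies of the uniform probability density on $[-\xi_0/(4n),\xi_0/(4n)]$. Then $\vartheta=1$ on $[\xi_0,\xi_1]$, $\supp\vartheta\subset[\xi_0/2,2\xi_1]$, and $\|\vartheta^{(j)}\|_\infty\le(4n/\xi_0)^j$ for $0\le j\le n$.

Put $m(\xi)=\vartheta(\xi)\xi^{1/2-i\sigma}$. Then $\|m\|_\infty\le C$. By Leibniz's rule, $\|m^{(n)}\|_\infty\le C(c_1N)^n$ with $c_1=c_1(\xi_0,\xi_1)$. The convolution kernel $k$ of the Fourier multiplier $m$ thus satisfies $|k(t)|\le C(c_1N/|t|)^n$, so that
\[
\int_{|t|>ec_1N}|k(t)|\,dt\le Ce^{-N}.
\]
We have $(k*u_\sigma)(t)=\overline{\psi(-t)}$. Split $u_\sigma$ at $|b|=N/2$, and take $L^2$ norms over $|t|>c_*N$, where $c_*=ec_1+1$. Using Plancherel's theorem for the outer part and Young's inequality for the inner part, we get
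\[
e^{-\omega(c_*N)/2}\le C\|u_\sigma\one_{\{|b|\ge N/2\}}\|_2+Ce^{-N}.
\]
By \eqref{small}, the last term can be absorbed into the left side for large $N$. Since $N\le A$ for large $A$, the result follows from \eqref{mellin}.
\end{proof}

\subsection{Gaussian wave packets}

\begin{proposition}\label{packets}
Let $\mathcal K$ be a compact subset of $\mathcal U=\{0<v<\xi_0/(1+y^2)\}$. There is a $\delta>0$, depending only on $\mathcal K,\xi_0,\xi_1$, such that the functions \eqref{gauss} satisfy
\[
1-\langle T_Ag_{y,v},g_{y,v}\rangle\le Ce^{-\omega(\delta A)}
\]
for all $(y,v)\in\mathcal K$ and all large $A$. Here $C$ may also depend on $\mathcal K$.
\end{proposition}

\begin{proof}
Choose $\theta>0$ so small that, on $\mathcal K$,
\[
v\ge2\theta,\qquad\frac{\xi_0}{v+\theta}\ge1+(|y|+2\theta)^2+\theta .
\]
Fix $(y,v)\in\mathcal K$, write $g=g_{y,v}$, and put
\[
S=\Big[\frac{\xi_0}{(v+\theta)N},\frac{\xi_1}{\theta N}\Big],\qquad
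E=\{|x-y|>2\theta\}\times S,\qquad L_0=\frac{\theta^2N}{\xi_1}.
\]
By \eqref{disc}, $[y-2\theta,y+2\theta]\times S\subset\Omega_A$ for large $A$, uniformly on $\mathcal K$. Hence
\begin{equation}\label{split}
1-\langle T_Ag,g\rangle\le\Big(1-C_\psi^{-1}\int_{\R\times S}|W_\psi g|^2d\mu^+\Big)+C_\psi^{-1}\int_E|W_\psi g|^2d\mu^+ .
\end{equation}
We shall use the Gaussian tail bounds
\[
\int_{|t-y|>\theta}|g|^2\le e^{-\theta^2N},\qquad\int_{|\xi-vN|>\theta N}|\widehat g|^2\le e^{-\theta^2N}.
\]
If $|\xi-vN|\le\theta N$, then $\xi S\supset[\xi_0,\xi_1]$. So, by \eqref{slab}, the first term on the right of \eqref{split} is at most $e^{-\theta^2N}$.

For the second term let $g_1=g\one_{\{|t-y|\le\theta\}}$ and $\psi_1=\psi\one_{\{|t|>L_0\}}$. By \eqref{slab},
\[
\int_{\C^+}|W_\psi(g-g_1)|^2d\mu^+\le C_\psi e^{-\theta^2N}.
\]
If $x+is\in E$ and $|t-y|\le\theta$, then $|t-x|/s>L_0$. Thus $W_\psi g_1=W_{\psi_1}g_1$ on $E$, and
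\[
\int_E|W_\psi g_1|^2d\mu^+\le2\pi\int_\R|\widehat{g_1}(\xi)|^2\int_S|\widehat{\psi_1}(s\xi)|^2\frac{ds}s\,d\xi .
\]
For $\xi\ge\theta N$ the inner integral is at most
\[
\frac{v+\theta}{\theta\xi_0}\|\psi_1\|_2^2\le Ce^{-\omega(L_0)}.
\]
For every $\xi\neq0$ it is $O(N)$, because $|\widehat{\psi_1}-\widehat\psi|^2\le L_0/\pi$ and $\int_Sds/s$ is bounded. Moreover, $\int_{\xi<\theta N}|\widehat{g_1}|^2\le4e^{-\theta^2N}$. Altogether,
\[
1-\langle T_Ag,g\rangle\le C\big(e^{-\omega(L_0)}+Ne^{-\theta^2N}\big).
\]
By \eqref{small}, the first summand dominates for large $A$. Finally, $L_0\ge\delta A$ with $\delta=\theta^2/(\pi\xi_1)$.
\end{proof}

\subsection{Wavelets with prescribed decay}

\begin{proposition}\label{construct}
Let $w\ge0$ be continuous, nondecreasing and unbounded on $[0,\infty)$, with $\int_1^\infty w(t)t^{-2}dt<\infty$. There is a $\psi$ satisfying \eqref{bl} with $\xi_0=1$ and $\xi_1=2$ such that, for large $L$,
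\[
2w(L/2)-C\le\omega(L)\le2w(L)+C .
\]
\end{proposition}

\begin{proof}
We begin with Ingham's product \cite{Ingham}. Let $n_k$ be the least even integer with $n_k\ge w(2^{k+1})+k$. Then $\sum_kn_k2^{-k}<\infty$. Choose $k_0\ge1$ such that $e\sum_{k\ge k_0}n_k2^{-k}\le1/2$, and put
\[
u(t)=\prod_{k\ge k_0}\Big(\frac{\sin(e2^{-k}t)}{e2^{-k}t}\Big)^{n_k}.
\]
This is the characteristic function of a sum of independent uniform variables. It is even and nonnegative, $u(0)=1$, and $\supp\widehat u\subset[-1/2,1/2]$. For $2^k\le|t|\le2^{k+1}$ with $k\ge k_0$, the $k$th factor gives $u(t)\le e^{-w(|t|)-k}$. Hence $u\in L^2(\R)$ and $\|u\one_{\{|t|>L\}}\|_2\le Ce^{-w(L)}$.

For each integer $j>w(0)$ choose $t_j$ with $w(t_j)=j$, and let
\[
f(t)=\sum_je^{-j}u(t-t_j).
\]
If $t_j>L/2$, then $j\ge w(L/2)$. Treating these terms and the remaining ones separately, we find
\[
\|f\one_{\{|t|>L\}}\|_2\le Ce^{-w(L/2)}.
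\]
In the other direction, $t_j>L$ for $j=\lfloor w(L)\rfloor+1$. All terms of the series are nonnegative, so
\[
\|f\one_{\{|t|>L\}}\|_2\ge e^{-w(L)-1}\|u\|_2/\sqrt2 .
\]
It remains to take $\psi(t)=e^{i\beta t}f(t)/\|f\|_2$, with $\beta$ chosen so that $\min\supp\widehat\psi=1$.
\end{proof}

\end{document}
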